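# NEAREST NEIGHBOR DENSITY FUNCTION ESTIMATORS WITH A FIXED FRACTION OF NEIGHBORS: UNIQUENESS AND STABILITY

Claude

*Autonomous unpublished manuscript*

**1. *Introduction.*** Let $X_1,X_2,\ldots$ be independent observations from an unknown distribution $\mu$ on $R^p$. For $z$ in $R^p$, let $R_1\le\cdots\le R_n$ be the ordered distances from $z$ to $X_1,\ldots,X_n$. Distance is Euclidean until Section 6. We write $B(z,t)$ and $S(z,t)$ for the open and closed balls, and $c$ for the volume of the unit ball. Given $k=k(n)$, the nearest neighbor density estimators of Loftsgaarden and Quesenberry [7] and of Moore and Yackel [8], [9] are

$$g_n(z)=\frac{k/n}{cR_k^p},\qquad f_n(z)=\frac1{nR_k^p}\sum_{i=1}^nK\Big(\frac{z-X_i}{R_k}\Big).$$

We take for $K$ the quadratic kernel $K(u)=(p+2)(1-|u|^2)_+/(2c)$. Then

$$f_n(z)=\frac{p+2}{2}\,g_n(z)\Big(1-\frac{D_k^2}{R_k^2}\Big),\qquad D_k^2=\frac1k\sum_{j=1}^kR_j^2. \tag{1.1}$$

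Thus the two estimators carry the same information as the two distances $R_k$ and $D_k$.

The theory in [8] and [9] assumes $k/n\to0$, and under that assumption it closely parallels the theory of bandwidth estimators. We ask what remains when $k/n\to\alpha$ with $0<\alpha<1$. The corresponding question for a fixed bandwidth is easy. The limit is a convolution of $\mu$ with a compactly supported kernel, and it determines $\mu$ because the Fourier transform of the kernel is nonzero on a dense set. For nearest neighbor estimators the amount of smoothing depends on $z$ and on $\mu$ itself, and this argument is lost. The population versions of $R_k$ and $D_k$ are

$$r_{\mu,\alpha}(z)=\inf\{t\ge0:\mu(S(z,t))\ge\alpha\},\qquad d_{\mu,\alpha}(z)^2=\frac1\alpha\int_0^\alpha r_{\mu,\beta}(z)^2\,d\beta. \tag{1.2}$$

We omit the subscript $\alpha$ when possible. Do these functions determine $\mu$?

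The function $d_\mu$ is the *distance to a measure* of Chazal, Cohen-Steiner and Mérigot [4], a basic tool of geometric inference. They proved that $\sup|d_\mu-d_\nu|$ is at most $\alpha^{-1/2}$ times the quadratic Wasserstein distance between $\mu$ and $\nu$. The inverse question is discussed by Brécheteau [2]. The positive answers known to us either use all values of $\alpha$ or concern special distributions, namely finite sets in general position (Buchet [3]) and uniform distributions on regular open sets [2].

Sections 2 and 3 show that $r_\mu$ and $d_\mu$, at a single $\alpha\le\frac12$, determine every distribution that has no atom of mass $\alpha$ or more. No density, moment or support condition is needed. The reason is that integrals of $\mu$ over balls satisfy a wave equation in which the radius is time. The graph of $r_\mu$ can serve as an initial surface, and the two estimators supply the initial position and velocity on it. The equation is Darboux's (see John [6]), and energy estimates on Lipschitz initial surfaces are due to Hörmander [5]. We prove the forms that we need.

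Section 4 makes the result quantitative for distributions on the unit ball whose radii $r$ are bounded away from zero. The energy distance between $\mu$ and $\nu$ is then at most a constant times $\sup|r_\mu-r_\nu|+\sup|d_\mu-d_\nu|$. This linear rate is best possible in every dimension. We also obtain an inverse to the inequality of [4] which uses only the distance to a measure, at three values of $\alpha$.

Section 5 shows that the bound $\frac12$ is exact, and that neither $r_\mu$ nor $d_\mu$ alone determines $\mu$, for any $\alpha$ or $p$. When $p>1$, our examples for $d_\mu$ are carried by a line. We do not decide whether the limit of $f_n$ alone can suffice. Section 6 treats the maximum component norm, which gives the same large sample theory as the Euclidean norm in [9]. Here it behaves differently: for recovering a density from the radii over an interval of fractions, the threshold is $2^{-p}$.

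**2. *An energy inequality.*** For a finite signed measure $\eta$ put

$$U_\eta(z,t)=\int(t^2-|y-z|^2)_+\,d\eta(y).$$

Call a 1-Lipschitz function $\rho\ge0$ an *$\alpha$-radius* of $\mu$ if

$$\mu(B(z,\rho(z)))\le\alpha\le\mu(S(z,\rho(z)))\quad\text{for all }z. \tag{2.1}$$

Both $r_{\mu,\alpha}$ and $\lim_{\beta\downarrow\alpha}r_{\mu,\beta}$ are $\alpha$-radii. Every $\alpha$-radius is positive when all atoms of $\mu$ have mass less than $\alpha$.

Let $\mu_z$ be the part of $\mu$ of mass $\alpha$ nearest to $z$. It consists of $\mu$ on $B(z,r_\mu(z))$ together with the necessary multiple of $\mu$ on the bounding sphere. The second assertion of the following lemma is from [4].

LEMMA 1. *If $\rho$ is an $\alpha$-radius of $\mu$, then $U_\mu(z,\rho(z))=\alpha(\rho(z)^2-d_\mu(z)^2)$. The function $h_\mu(z)=\frac12(|z|^2-d_\mu(z)^2)$ is convex, and $b_\mu(z)=\alpha^{-1}\int y\,d\mu_z(y)$ is a subgradient of it at $z$.*

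PROOF. As a function of $\beta$, $r_{\mu,\beta}(z)$ is the quantile function of $|X_1-z|$. Hence $U_\mu(z,\rho)=\int_0^1(\rho^2-r_{\mu,\beta}^2)_+d\beta$. By (2.1), $r_{\mu,\beta}\le\rho$ for $\beta\le\alpha$ and $r_{\mu,\beta}\ge\rho$ for $\beta>\alpha$. This gives the first assertion.

Among measures of mass $\alpha$ dominated by $\mu$, the integral of $|y-z|^2$ is least for $\mu_z$, where it equals $\alpha d_\mu(z)^2$. Therefore

$$h_\mu(x)\ge x\cdot b_\mu(z)-\frac1{2\alpha}\int|y|^2d\mu_z(y)$$

for all $x$, with equality at $x=z$. This gives the second.

Now let $\rho$ be any positive 1-Lipschitz function and $\eta$ any finite signed measure. Write

$$B_z=B(z,\rho(z)),\qquad F(z)=U_\eta(z,\rho(z)),\qquad a(z,y)=\rho(z)\nabla\rho(z)-(z-y),$$

and define for almost every (a.e.) $z$

$$\Phi_\eta(z)=|\nabla F(z)|^2+4\rho(z)^2\big(1-|\nabla\rho(z)|^2\big)\,\eta(B_z)^2. \tag{2.2}$$

Let $\eta_j$ be the convolution of $\eta$ with a smooth probability density supported in $B(0,1/j)$.

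LEMMA 2. *(a) For a.e. $z$ with $|\nabla\rho(z)|<1$, the boundary of $B_z$ is $|\eta|$-null.*

*(b) $\nabla F(z)=2\int_{B_z}a(z,y)\,d\eta(y)$ for a.e. $z$.*

*(c) $\Phi_{\eta_j}\to\Phi_\eta$ a.e., and boundedly on bounded sets.*

PROOF. For fixed $y$, the locally Lipschitz function $z\mapsto\rho(z)^2-|z-y|^2$ has gradient $2a(z,y)$. The gradient of such a function vanishes a.e. on its zero set. By Fubini's theorem, for a.e. $z$,

$$a(z,y)=0\quad\text{for }|\eta|\text{-almost every }y\text{ on the boundary of }B_z. \tag{2.3}$$

If $|\nabla\rho(z)|<1$, then $a(z,\cdot)$ has no zero on that boundary. This proves (a).

The positive part of the same function is locally Lipschitz uniformly in $y$, with gradient $2a(z,y)1_{B_z}(y)$. Integration in $y$ gives (b).

By (2.3) and (a), for a.e. $z$ the bounded functions $a(z,\cdot)1_{B_z}$ and $(1-|\nabla\rho(z)|^2)^{1/2}1_{B_z}$ are continuous $|\eta|$-almost everywhere. Their integrals with respect to $\eta_j$ therefore converge to their integrals with respect to $\eta$. Since $|a|\le2\rho$ on $B_z$, this proves (c).

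Suppose for the moment that $\eta$ has a smooth density, also denoted by $\eta$. Then $u=U_\eta$ is smooth for $t>0$. Write $B=B(z,t)$, and let $\nabla$ and $\Delta$ act on $z$. Differentiation and Green's formula give

$$u_t=2t\,\eta(B),\qquad u_{tt}=2\eta(B)+2t\int_{\partial B}\eta,\qquad \Delta u=-2p\,\eta(B)+2t\int_{\partial B}\eta.$$

Consequently

$$u_{tt}-\Delta u=\frac{p+1}{t}\,u_t. \tag{2.4}$$

For a smooth function $v(z,t)$, consider the vector field with $z$-component $-2v_t\nabla v$ and $t$-component $v_t^2+|\nabla v|^2$. Its upward flux through the graph $t=\rho(z)$, per unit of $dz$, is

$$v_t^2+|\nabla v|^2+2v_t\nabla v\cdot\nabla\rho=\big|\nabla[v(z,\rho(z))]\big|^2+(1-|\nabla\rho|^2)v_t^2. \tag{2.5}$$

This is nonnegative for every 1-Lipschitz graph. For $v=u$ it equals $\Phi_\eta$.

LEMMA 3. *For every finite signed measure $\eta$ and $0<T<L$,*

$$4T^{-2p}\int_{\{\rho<T,\ |z|<L-T\}}\eta(B(z,T))^2\,dz\le\int_{|z|<L}\rho^{-2p-2}\,\Phi_\eta\,dz.$$

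PROOF. First let $\eta$ be smooth. By (2.4),

$$\partial_t\big[t^{-2p-2}(u_t^2+|\nabla u|^2)\big]-\operatorname{div}\big[2t^{-2p-2}u_t\nabla u\big]=-2(p+1)t^{-2p-3}|\nabla u|^2\le0.$$

Integrate over the bounded region $\rho(z)<t<\min(T,L-|z|)$, which lies between two Lipschitz graphs. By (2.5), the flux entering from below is at most the right side of the assertion, and the flux leaving through $t=L-|z|$ is nonnegative. The flux leaving through $t=T$ is at least the left side, because there $u_t=2T\eta(B(z,T))$.

For general $\eta$, apply this to $\eta_j$. The right side converges by Lemma 2(c). The left side converges because $\eta_j(B(\cdot,T))$ is a mollification of the bounded function $\eta(B(\cdot,T))$.

**3. *Uniqueness, Euclidean case.*** For a unit vector $\theta$ and real $q$, let $H_{\theta,q}=\{y:y\cdot\theta>q\}$. For distributions $\mu$ and $\nu$ put

$$\mathcal E(\mu,\nu)=\iint\big[\mu(H_{\theta,q})-\nu(H_{\theta,q})\big]^2\,dq\,d\theta,$$

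where $d\theta$ is surface measure (counting measure if $p=1$). By the Cramér–Wold argument, $\mathcal E(\mu,\nu)=0$ only if $\mu=\nu$. When first moments exist, $\mathcal E$ is a positive constant times the *energy distance*

$$2E|X-Y|-E|X-X'|-E|Y-Y'|, \tag{3.1}$$

where $X,X'\sim\mu$ and $Y,Y'\sim\nu$ are independent. See [1] and [11].

With $\eta=\mu-\nu$, define

$$J_\rho(T)=T^{1-p}\int_{\{\rho<T\}}\eta(B(z,T))^2\,dz.$$

The next lemma is the only place where the restriction $\alpha\le\frac12$ is essential.

LEMMA 4. *Let $\alpha\le\frac12$, and let $\rho$ and $\rho'$ be $\alpha$-radii of $\mu$ and $\nu$ respectively. Then*

$$\mathcal E(\mu,\nu)\le2\liminf_{T\to\infty}J_\rho(T)+2\liminf_{T\to\infty}J_{\rho'}(T).$$

PROOF. Put $z=(T+q)\theta$, so that $dz=(T+q)^{p-1}dq\,d\theta$ for $q>-T$. As $T$ increases, $B(z,T)$ increases to $H_{\theta,q}$. If $\mu(H_{\theta,q})>\alpha$, then (2.1) shows that $\rho(z)<T$ for large $T$. Fatou's lemma gives

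$$\iint_{\mu(H_{\theta,q})>\alpha}\eta(H_{\theta,q})^2\,dq\,d\theta\le\liminf J_\rho(T),$$

and likewise for $\nu$ and $\rho'$.

For a.e. $(\theta,q)$ the bounding hyperplane is null for both measures, so that $\eta(H_{-\theta,-q})=-\eta(H_{\theta,q})$. If this number is not zero, at least one of the two measures is not bisected by the hyperplane. That measure gives one side mass greater than $\frac12\ge\alpha$. Adding the four possibilities proves the lemma.

THEOREM 1. *Let $0<\alpha\le\frac12$, and let $\mu$ and $\nu$ be distributions on $R^p$. Suppose that every atom of $\mu$ has mass less than $\alpha$. If $r_\mu=r_\nu$ and $d_\mu=d_\nu$ on $R^p$, then $\mu=\nu$.*

PROOF. We use only that $d_\mu=d_\nu$ and that the two distributions have a common positive $\alpha$-radius $\rho$. Let $\eta=\mu-\nu$. By Lemma 1, $F=0$.

Apply Lemma 2(a) to $\mu+\nu$. Together with (2.1), it shows that $\mu(B_z)=\nu(B_z)=\alpha$ for a.e. $z$ with $|\nabla\rho(z)|<1$. Both terms of (2.2) therefore vanish a.e.

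Letting $L\to\infty$ in Lemma 3 gives $J_\rho(T)=0$ for every $T$. By Lemma 4, $\mathcal E(\mu,\nu)=0$. This completes the proof.

The condition on atoms says just that the population version $\alpha/(cr_\mu^p)$ of $g_n$ is finite everywhere. It cannot be omitted. If $\alpha<\frac12$, all distributions on two given points with both masses at least $\alpha$ have the same $r$ and $d$.

COROLLARY 1. *Let $\mu$ and $\nu$ be nonatomic with connected supports, and let $k(n)/n\to\alpha\in(0,\frac12]$. Form $g_n,f_n$ from a sample from $\mu$, and $g_n',f_n'$ from a sample from $\nu$. Then $g_n(z)-g_n'(z)\to0$ and $f_n(z)-f_n'(z)\to0$ almost surely for every $z$ if and only if $\mu=\nu$.*

PROOF. The support of $|X_1-z|$ is an interval, so its quantiles are unique and the sample quantiles converge to them almost surely. Thus $R_k\to r_\mu(z)>0$, and $D_k\to d_\mu(z)$ by bounded convergence. The same holds for $\nu$. Now use (1.1) and Theorem 1.

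COROLLARY 2. *Suppose that $d_{\mu,\beta}=d_{\nu,\beta}$ for a set of values of $\beta$ having a limit point $\alpha\in(0,\frac12]$, and that every atom of $\mu$ has mass less than $\alpha$. Then $\mu=\nu$.*

PROOF. By continuity, $d_{\mu,\alpha}=d_{\nu,\alpha}$. The left and right derivatives of $\beta d_{\mu,\beta}^2$ at $\alpha$ are the squares of the two $\alpha$-radii named after (2.1). On a side from which the given values approach $\alpha$, the derivatives for $\mu$ and $\nu$ agree. So there is a common positive $\alpha$-radius, and the proof of Theorem 1 applies.

**4. *Stability, Euclidean case.*** In this section $\|\cdot\|$ is the supremum over $R^p$. The letter $C$ denotes constants depending only on $p$ and the number $\tau$ below.

THEOREM 2. *Let $0<\alpha\le\frac12$. Let $\mu$ and $\nu$ be distributions on $S(0,1)$ with $r_\mu\ge\tau$ and $r_\nu\ge\tau$ everywhere, where $\tau>0$. Then*

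$$\mathcal E(\mu,\nu)\le C\big(\|r_\mu-r_\nu\|+\|d_\mu-d_\nu\|\big). \tag{4.1}$$

*Moreover, if $0<\varepsilon<\alpha$ and $\|d_{\mu,\beta}-d_{\nu,\beta}\|\le\gamma$ for $\beta=\alpha-\varepsilon,\ \alpha,\ \alpha+\varepsilon$, then*

$$\mathcal E(\mu,\nu)\le C(\gamma/\varepsilon+\varepsilon^2). \tag{4.2}$$

In particular, if the bound $\gamma$ holds for all $\beta$ in a fixed interval about $\alpha$, then $\mathcal E(\mu,\nu)\le C\gamma^{2/3}$ for small $\gamma$. Taking $\alpha=k/n$, the theorem also applies to empirical distributions that meet its hypotheses.

The proof has two parts. The first carries the energy to infinite radius without the loss of powers of $T$ in Lemma 3. The second bounds the initial energy. Throughout, $\eta=\mu-\nu$ and $\rho=r_\mu$. The assumptions give

$$\big|\rho(z)-|z|\big|\le1,\qquad \tfrac13\tau(1+|z|)\le\rho(z)\le1+|z|,\qquad \int\rho^{-p-1}dz\le C. \tag{4.3}$$

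Write $\Omega_t=\{z:\rho(z)<t\}$. This set is bounded, and it is empty for $t\le\tau$.

LEMMA 5. *For every $T>\tau$ we have $J_\rho(T)\le CA$, where*

$$A=\int_{\Omega_T}\rho^{-p-1}\Phi_\eta\,dz+\sup_{\Omega_T}(F/\rho)^2.$$

PROOF. By Lemma 2(c) and the locally uniform convergence of $U_{\eta_j}$ to $U_\eta$, it is enough to treat a smooth $\eta$ of total mass zero supported in $S(0,2)$.

Put $m=(p+1)/2$, $u=U_\eta$ and $v=t^{-m}u$. Equation (2.4) becomes

$$v_{tt}-\Delta v=m(m+1)t^{-2}v.$$

For $\tau\le t\le T$ let

$$W(t)=\int_{\Omega_t}(v_t^2+|\nabla v|^2)\,dz,\qquad V(t)=\int_{\Omega_t}v^2\,dz,$$

the integrands being evaluated at $(z,t)$. The flux (2.5) of $v$ is at most $2\rho^{-p-1}(\Phi_\eta+m^2F^2/\rho^2)$. The divergence theorem on $\{(z,s):\rho(z)<s<t\}$, with (4.3) and the Schwarz inequality, gives

$$W(t)\le CA+C\int_\tau^ts^{-2}\,[V(s)W(s)]^{1/2}\,ds. \tag{4.4}$$

Since $\eta$ has total mass zero, $u_t(z,s)=0$ for $s\ge|z|+2$. Since $\rho(z)\ge|z|-1$, the values $s>\rho(z)$ at which $u_t(z,s)\ne0$ lie in an interval of length 3. Hence for $z$ in $\Omega_t$,

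$$u(z,t)^2\le2F(z)^2+6\int_{\rho(z)}^tu_t(z,s)^2\,ds.$$

Now $u_t(z,s)=s^m(v_t+mv/s)$, and $F^2\le At^2$ on $\Omega_t$, whose volume is at most $Ct^p$. Multiplying by $t^{-2m}$ and integrating over $\Omega_t$, we find

$$V(t)\le CAt+C\int_\tau^t\big[W(s)+s^{-2}V(s)\big]\,ds. \tag{4.5}$$

Let $G(t)=A+\sup_{\tau\le s\le t}[W(s)+s^{-2}V(s)]$, which is finite. By (4.5),

$$V(t)\le CtG(t)\qquad\text{and}\qquad t^{-2}V(t)\le CA+C\int_\tau^ts^{-2}G(s)\,ds.$$

Insert the first bound in (4.4) and add the second. Since $s\ge\tau$, this yields

$$G(t)\le CA+C\int_\tau^ts^{-3/2}G(s)\,ds.$$

The function $s^{-3/2}$ is integrable on $(\tau,\infty)$. Gronwall's inequality therefore gives $G(T)\le CA$ with $C$ independent of $T$. Finally,

$$4J_\rho(T)=\int_{\Omega_T}(v_t+mv/T)^2\,dz\le CG(T).$$

PROOF OF THEOREM 2. Suppose that $\delta\ge0$ and $\varepsilon\ge0$ satisfy, for all $z$,

$$|d_\mu(z)-d_\nu(z)|\le\delta,\qquad \nu(B(z,\rho-\delta))\le\alpha+\varepsilon,\qquad \nu(S(z,\rho+\delta))\ge\alpha-\varepsilon, \tag{4.6}$$

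and that the same holds with $\mu$ and $\nu$ interchanged. We will prove that

$$\mathcal E(\mu,\nu)\le C(\delta+\varepsilon^2). \tag{4.7}$$

Since $\mathcal E\le C$ for distributions on $S(0,1)$, we may assume $\delta\le1$.

Let $N_z=\{y:\big||y-z|-\rho(z)\big|\le\delta\}$, and let $\kappa_z$ be the signed measure $1_{B_z}\eta-(\mu_z-\nu_z)$. Then $|\kappa_z|\le\mu+\nu$. Outside the shell $N_z$ the measures $1_{B_z}\mu$ and $\mu_z$ agree. By (4.6), the measures $1_{B_z}\nu$ and $\nu_z$ differ there by mass at most $\varepsilon$. Thus $|\kappa_z|(N_z^c)\le\varepsilon$.

Because $\mu_z$ and $\nu_z$ both have mass $\alpha$, the definitions and Lemma 2(b) give

$$\eta(B_z)=\kappa_z(R^p),\qquad \tfrac12\nabla F=\alpha(b_\mu-b_\nu)+\int a\,d\kappa_z,$$

$$F=\alpha(d_\nu^2-d_\mu^2)+\int(\rho^2-|y-z|^2)\,d\kappa_z.$$

The last formula and (4.3) show that

$$|F|\le C(\delta+\varepsilon)\rho. \tag{4.8}$$

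Put $M(z,y)=|a(z,y)|^2+\rho^2(1-|\nabla\rho|^2)$. For $|y|\le1$ we have $M(z,y)\le2M(z,0)+2$. Splitting $\kappa_z$ into its parts on and off $N_z$, we obtain from the first two formulas

$$\Phi_\eta\le C\Big[|b_\mu-b_\nu|^2+\int_{N_z}M(z,y)\,d(\mu+\nu)(y)+\varepsilon^2\big(1+M(z,0)\big)\Big]. \tag{4.9}$$

We integrate each term against $\rho^{-p-1}dz$.

Fix $y$ and use polar coordinates $z=y+se$, $|e|=1$. The function $\psi(s)=s-\rho(y+se)$ is nondecreasing, and $\psi'=1-e\cdot\nabla\rho$ for a.e. $(s,e)$. The condition $y\in N_z$ is $|\psi|\le\delta$. Under it, $s\le C\rho$ and $|a|\le\rho|\nabla\rho-e|+\delta$. The identity

$$|\nabla\rho-e|^2+1-|\nabla\rho|^2=2(1-e\cdot\nabla\rho)$$

then gives $M\le4\rho^2\psi'+2\delta^2$. Therefore

$$\int_{\{z:\,y\in N_z\}}\rho^{-p-1}M(z,y)\,dz\le C\iint_{|\psi|\le\delta}\psi'(s)\,ds\,de+C\delta^2\le C\delta. \tag{4.10}$$

By Fubini's theorem, the second term of (4.9) contributes at most $C\delta$. The computation (4.10) with $y=0$ and $\delta=1$ extends over all $z$, by (4.3). So the third term contributes at most $C\varepsilon^2$.

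For the first term let $h=h_\mu-h_\nu$. Then $|h|\le\delta(1+|z|)$, and by Lemma 1, $\nabla h=b_\mu-b_\nu$ a.e. The functions $h_\mu$ and $h_\nu$ are convex and 1-Lipschitz, so their Laplacians are positive measures. Let $w=(1+|z|^2)^{-1/2}$. Integration by parts gives

$$\int w^p\,d(\Delta h_\mu)\le\int|\nabla(w^p)|\,dz\le C,$$

and likewise for $\nu$. A second integration by parts gives

$$\int w^{p+1}|\nabla h|^2dz\le\int|h|\,|\nabla(w^{p+1})|\,|\nabla h|\,dz+\int|h|\,w^{p+1}\,d(\Delta h_\mu+\Delta h_\nu)\le C\delta.$$

Both integrations are justified by a cutoff at radius $L$, whose error is $O(1/L)$. By (4.3), $\rho^{-1}\le Cw$.

With (4.8), we have shown that $A\le C(\delta+\varepsilon^2)$ for every $T$. The same holds with $\mu$ and $\nu$ interchanged, so Lemmas 5 and 4 prove (4.7).

For (4.1), take $\varepsilon=0$ and $\delta=\|r_\mu-r_\nu\|+\|d_\mu-d_\nu\|$ in (4.6).

For (4.2), note that $\beta d_{\mu,\beta}^2$ and $\beta d_{\nu,\beta}^2$ differ by at most $2\gamma(1+|z|)$ at the three given values of $\beta$. Take differences in (1.2) and use the monotonicity of the radii in $\beta$. This gives

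$$r_{\nu,\alpha+\varepsilon}^2\ge\rho^2-\frac{4\gamma(1+|z|)}\varepsilon,\qquad r_{\nu,\alpha-\varepsilon}^2\le\rho^2+\frac{4\gamma(1+|z|)}\varepsilon.$$

By (4.3), it follows that $r_{\nu,\alpha+\varepsilon}\ge\rho-\delta$ and $r_{\nu,\alpha-\varepsilon}\le\rho+\delta$ with $\delta=12\gamma/(\tau\varepsilon)\ge\gamma$. Thus (4.6) holds, as does its counterpart with $\mu$ and $\nu$ interchanged. This completes the proof.

The rate in (4.1) cannot be improved. Let $\mu$ be uniform on more than $1/\alpha$ points of $B(0,1)$, and let $\nu$ be its translate by a small vector $x$. Both radii are at least half the least distance between the points. The right side of (4.1) is at most $2C|x|$. With $Z=X-X'$, the quantity (3.1) equals

$$E\big[|Z+x|+|Z-x|-2|Z|\big]\ge2|x|\,P[Z=0].$$

**5. *Failure of uniqueness.*** We now show that Theorem 1 needs both the restriction on $\alpha$ and both of its functions.

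THEOREM 3. *Let $p\ge1$.*

*(a) For every $\alpha\in(\frac12,1)$ there are distinct distributions with smooth positive densities for which $r_\mu=r_\nu$ and $d_\mu=d_\nu$.*

*(b) For every $\alpha\in(0,1)$ there are distinct nonatomic distributions with $r_\mu=r_\nu$. For a dense set of $\alpha$ they can be given smooth positive densities on $R^p$.*

*(c) For every $\alpha\in(0,1)$ there are distinct nonatomic distributions with $d_\mu=d_\nu$.*

PROOF. (a) Let $\mu$ be standard normal. Choose $s>0$ so small that the half-spaces $H_{\theta,-s}$ have mass less than $\alpha$. Let $\nu=\mu+\eta$, where $\eta$ is a small nonzero smooth function supported in $B(0,s)$ and orthogonal to all polynomials of degree at most two.

A closed ball which does not contain $B(0,s)$ lies in some $H_{\theta,-s}$, and so has mass less than $\alpha$ under both distributions. For a ball which does contain $B(0,s)$, both its mass and the value of $U$ are the same under $\mu$ and $\nu$. Hence $r_\mu=r_\nu$, and $d_\mu=d_\nu$ by Lemma 1.

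(b) For a distribution on the first coordinate axis, moving $z$ a distance $s$ perpendicularly off the axis adds $s^2$ to both $r^2$ and $d^2$. For the first assertion of (b), and for (c), it therefore suffices to take $p=1$.

Let $\mu$ be uniform on $[0,1]$. Let $\nu$ have density $1+\chi'$ there, where $\chi$ is smooth and nonconstant, has period $\alpha$, and satisfies $\chi(0)=\chi(1)$ and $|\chi'|<1$. Under either distribution, a subinterval of $[0,1]$ has mass at least $\alpha$ exactly when it has length at least $\alpha$. So $r_\mu=r_\nu$.

For the second assertion we use the observation of Ungar [12] and Schneider [10]. A spherical harmonic $Y$ of degree $l\ge2$ on the unit sphere of $R^{p+1}$ has integral zero over every cap of angular radius $\varphi$, provided that $\cos\varphi$ is a zero of the Gegenbauer polynomial $C_{l-1}^{((p+1)/2)}$. Such angles are dense in $(0,\pi)$.

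Let $\sigma$ be the uniform distribution on the sphere, and $\alpha$ the mass of such a cap. Scale $Y$ so that $|Y|<1$. Under both $\sigma$ and $(1+Y)\sigma$, a cap has mass at least $\alpha$ exactly when its radius is at least $\varphi$. Under stereographic projection, balls in $R^p$ correspond to caps. The projected distributions therefore have the same $r$.

(c) Let $\omega_1,\omega_2$ be distinct positive roots of $\tan(\omega\alpha/2)=\omega\alpha/2$. Every linear combination $\chi$ of the four functions $\sin\omega_iu$, $\cos\omega_iu$ satisfies

$$\frac1\alpha\int_u^{u+\alpha}\chi(s)\,ds=\frac{\chi(u)+\chi(u+\alpha)}2. \tag{5.1}$$

Choose a nonzero combination satisfying the three linear conditions

$$\int_0^\alpha\chi(u)\,du=\int_0^\alpha u\chi(u)\,du=\int_{1-\alpha}^1\chi(u)\,du=0,$$

and scale it so that $|\chi'|<1$. The functions $Q(u)=u\pm\chi(u)$ on $[0,1]$ are the quantile functions of two distinct nonatomic distributions. Both satisfy (5.1).

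For either one, the midpoint $z$ of $[Q(u),Q(u+\alpha)]$ increases from $\alpha/2$ to $1-\alpha/2$ as $u$ runs over $[0,1-\alpha]$. The part of mass $\alpha$ nearest to $z$ is carried by this interval, and by (5.1) its mean is $b(z)=z$. For $z<\alpha/2$ the nearest part is the first such interval, so $b(z)=\alpha/2$. Similarly $b(z)=1-\alpha/2$ for $z>1-\alpha/2$.

The two distributions thus have the same $b$. By Lemma 1, their functions $d^2$ differ by a constant. The constant is zero, since $\alpha d(0)^2=\int_0^\alpha(u\pm\chi(u))^2du$ does not depend on the sign.

**6. *The maximum component norm.*** Now let $S(z,t)$ be the closed cube with center $z$ and side $2t$, and define $r_{\mu,\beta}$ by (1.2). Large cubes approximate orthants as well as half-spaces, and it is the orthants which decide uniqueness.

THEOREM 4. *(a) Let $0<\alpha<2^{-p}$ and $\alpha<\alpha'<1$. If $\mu$ and $\nu$ have densities and $r_{\mu,\beta}=r_{\nu,\beta}$ for all $\beta$ in $[\alpha,\alpha']$, then $\mu=\nu$.*

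*(b) If $2^{-p}<\alpha<1$, there are distinct distributions with smooth positive densities for which $r_{\mu,\beta}=r_{\nu,\beta}$ for all $\beta$ in $[\alpha,1)$.*

PROOF. Let $G$ be the distribution function of $\eta=\mu-\nu$. For $t>0$,

$$\eta(S(z,t))=\sum_{e\in\{-1,1\}^p}e_1\cdots e_p\,G(z+te). \tag{6.1}$$

This function of $(z,t)$ is annihilated, in the sense of distributions, by $P=\prod_e(\partial_t-e\cdot\nabla)$.

(a) Write $r_\beta$ for the common radii. They are continuous, and $0<r_\alpha<r_{\alpha'}$ because $\mu$ has a density. If $r_\alpha(z)<t<r_{\alpha'}(z)$, then $\beta=\mu(S(z,t))$ lies in $[\alpha,\alpha']$ and $r_\beta(z)\le t$. Hence $\nu(S(z,t))\ge\mu(S(z,t))$. By symmetry the two masses are equal.

Let $v(z,t)$ equal $\eta(S(z,t))$ for $t>r_\alpha(z)$ and zero elsewhere. It vanishes on the open set $\{t<r_{\alpha'}(z)\}$ and is given by (6.1) on the open set $\{t>r_\alpha(z)\}$. These sets cover $R^{p+1}$, so $Pv=0$ everywhere.

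Each factor of $P$ is injective on distributions supported in $\{t\ge0\}$, since a distribution which it annihilates is invariant under translations in the direction $(-e,1)$. Therefore $v=0$. Thus $\eta$ vanishes on every cube of $\mu$-mass greater than $\alpha$. Taking increasing unions, it vanishes on every orthant of $\mu$-mass greater than $\alpha$.

At any point $y$, one of the $2^p$ orthants with vertex $y$ has mass at least $2^{-p}>\alpha$. Its small translates also have mass greater than $\alpha$. By inclusion and exclusion, $\eta$ vanishes on all small rectangles near $y$. Hence $\eta=0$.

(b) Let $\mu$ be standard normal. Choose $s>0$ so that all orthants with vertex in $[-s,s]^p$ have mass less than $\alpha$. Let $G$ be a nonzero smooth function supported in that cube, and put $\nu=\mu-\partial_1\cdots\partial_pG$. After $G$ is multiplied by a small constant, $\nu$ has a positive density and also gives these orthants mass less than $\alpha$.

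A cube with a vertex in $[-s,s]^p$ lies in one of these orthants, so it has mass less than $\alpha$ under both distributions. Every other cube has the same mass under both, by (6.1). The radii therefore agree for all $\beta\ge\alpha$.
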